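# Counting Time-independent Classifiers for Conditional Generation: A Sharp Dimension-free Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An unconditional diffusion model can be guided by a few **time-independent** classifiers, each trained at one noise level. Existing guarantees let the number of classifiers grow with the dimension of the data. We show that it is governed by the label instead. Suppose there are $M$ labels, the noise variances span a logarithmic range $L$, and the Jacobian of the *unconditional* denoiser has size $\Lambda$ in a moment sense. With $\mathrm{poly}(N)$ classifier evaluations,

$$k=\mathcal O\Big(\Lambda L\sqrt{1+\log M/\log N}\Big)$$

classifiers suffice. Nothing is assumed about the classes, and the classifiers need only have small excess cross-entropy. For bounded $\Lambda$ and $\log M\gg\log N$, this is optimal up to a constant among all algorithms, already for Gaussian data. For general $\Lambda$ it is optimal up to a factor $\log^2N$. Thus, for bounded $\Lambda$, $k$ classifiers reduce the cost $M$ of rejection sampling to $M^{\Theta(L^2/k^2)}$. We also give a dimension-free guarantee for a sampler that evaluates each classifier exactly once.

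## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a noising process. Classifier guidance (Dhariwal & Nichol, 2021) makes such a model conditional with the help of a classifier trained at every noise level.

Anonymous (n.d.) observed that eight time-independent classifiers do nearly as well as a thousand, at image resolutions from 64 to 256. They also proved a total variation bound $C/k$ for $k$ classifiers. Their constant, however, grows like $\sqrt d$ in dimension $d$. Moreover, their proof *assumes* that the guidance changes slowly with the noise level, which is the property one would like to explain. Recent theory might suggest that the dimension is unavoidable, since diffusion sampling requires about $\sqrt d$ noise levels in the worst case (Xun & Price, 2026).

In this paper we determine how many classifiers are needed once the unconditional model is given. The key observation is that a classifier should be followed along the unconditional probability flow. In that frame, its logarithm changes at speed about $\Lambda\sqrt{\log M}$, whatever the dimension and the shape of the classes. The unguided flow therefore carries each class from one level to a warm start for the next.

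A warm start is not usually enough, because a class may have many modes and a Markov chain on it need not mix. We overcome this by treating any slowly mixing feature as an additional label. The speed bound holds for all labelings, so it applies to this one too. It shows that the flow has already given the slow features their correct distribution.

Our contributions are as follows.

(i) We prove that $\mathcal O(\Lambda L\sqrt{1+\log M/\log N})$ classifiers suffice for every labeling. Only their values are used, and only cross-entropy accuracy is required (Theorem 3.3).

(ii) We prove a lower bound against all algorithms, including those given accurate guidance vectors. It matches in $M$, $N$ and $L$ for bounded $\Lambda$, and in $\Lambda$ up to logarithms (Theorem 3.4).

(iii) We prove that $k$ guidance evaluations *in total* incur KL error $\mathcal O(\Lambda L\,I(X_0;Y)/k)$, where $I$ is mutual information (Theorem 3.5).

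## 2 Related Works

**Diffusion Model.** Benton et al. (2024) and Conforti et al. (2025) obtained step counts nearly linear in $d$. Xun & Price (2026) proved that $\widetilde\Omega(\sqrt d)$ noise levels are necessary. Chen et al. (2026) and Wang & Zhang (2026) matched this bound, the former with an intrinsic dimension in place of $d$. Applied to a class-conditional law, these results require conditional scores at about $\sqrt d$ levels. They need no bound on $\Lambda$ and count all network calls, whereas we count only the use of classifiers.

Improved rates for Lipschitz scores do not apply directly here, because a smooth data law can have very rough classes. Our lower bound adapts the random codes and likelihood cutoffs of Xun & Price. In our instances the data law is known and only the labels are hidden.

**Conditional Generation.** Conditioning a diffusion model on a likelihood given only for clean data is intractable in general, under cryptographic assumptions (Gupta et al., 2024). This does not conflict with the single-classifier identity of Anonymous (n.d., Theorem 3.1): its kernel is not normalized, so it describes a reweighting. Sahu et al. (2026) showed that small cross-entropy error does not ensure accurate gradients, and obtained dimension-dependent guarantees for smooth classifiers. Dinh et al. (2024) studied the reuse of guidance vectors empirically.

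**Techniques.** Predictor–corrector sampling is due to Song et al. (2021), and our proposal is the noise-and-denoise step of the proximal sampler (Lee et al., 2021). Klartag & Putterman (2023) studied conditional expectations along the heat flow of a log-concave law. Proposition 3.1 combines integration by parts in the style of Bismut (1984) with the adjoint equation of stochastic control (see Domingo-Enrich et al., 2025). For Gaussian data, its square root parallels the $L^p$ analyticity angle of symmetric Markov semigroups (Liskevich & Perelmuter, 1995). General data are not stationary under the noise, so that theory does not apply.

## 3 Investigation of the Number of Classifiers

### 3.1 Preliminaries

**Diffusion model.** Let $(X_0,Y)$ take values in $\mathbb R^d\times\{1,\dots,M\}$, with $M\ge2$. Labels of probability zero are ignored. Let $X_t=X_0+B_t$, where $B$ is an independent Brownian motion. The Ornstein–Uhlenbeck convention differs only by a rescaling of space and time.

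Write $p_t$ for the density of $X_t$ and $\nu_t$ for the law of $(X_t,Y)$. Set

$$s_t=\nabla\log p_t,\qquad A_t=\nabla^2\log p_t,\qquad h_t(x,y)=\mathbb P(Y=y\mid X_t=x),\qquad g_t=\nabla_x\log h_t.$$

Inside expectations, these functions are evaluated at $(X_t,Y)$. The norm $\|\cdot\|_q$ is that of $L^q(\mathbb P)$, and $c,C$ denote positive absolute constants. The flow $\Phi_{t\to r}$ of the ODE $\dot x_u=-\frac12s_u(x_u)$ maps $p_t$ to $p_r$.

Fix $0<\delta<T$ and put $L=\log(T/\delta)$. Given $Y$, a sampler outputs $\hat X$, and $\hat\nu$ denotes the law of $(\hat X,Y)$. Then $\mathsf{TV}(\hat\nu,\nu_\delta)$ is the conditional sampling error averaged over labels.

The initialization error is $\varepsilon_T=\mathsf{TV}(\nu_T,p_T\otimes\mathrm{Law}(Y))$. By Pinsker's inequality, $\varepsilon_T^2\le\operatorname{tr}\mathrm{Cov}(X_0)/(4T)$. So the scale of the data affects $L$ only logarithmically.

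As in the analysis of Anonymous (n.d.), the unconditional model is exact. We may draw from $p_T$ and run the unguided ODE and reverse SDE.

**Classifiers.** A classifier at level $t$ returns a probability vector $\hat h(x,\cdot)$. Its *excess cross-entropy* is $\mathbb E\log(h_t/\hat h)$. The *guidance error* of a vector field $\hat g(x,y)$ is $t\,\mathbb E|\hat g-g_t|^2$.

**Regularity of the unconditional model.** The denoiser $\mathbb E[X_0\mid X_t=x]$ has Jacobian $I+tA_t$. Define

$$\Lambda_q=1+\sup_{\delta\le t\le2T}\Big\|\sup_{t/2\le u\le t}u\,\|A_u(X_u)\|_{\mathsf{op}}\Big\|_{2q}.$$

This quantity does not involve the labels. For example:

- If the Ornstein–Uhlenbeck scores are $L_p$-Lipschitz at all times, as in Assumption 1 of Anonymous (n.d.), then $\Lambda_\infty\le1+L_p$.
- Every log-concave law, possibly degenerate, has $-I\preceq tA_t\preceq0$. Hence $\Lambda_\infty\le2$.
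- Every product of arbitrary laws on blocks of at most $m$ coordinates has $\Lambda_q\le C(m+q+\log d)$, by (15) below. Such a law may be singular and have exponentially many modes.

### 3.2 Classifiers Change Slowly along the Flow

Let $\psi_t=(\partial_t-\frac12s_t\cdot\nabla)\log h_t$ be the rate of change of the log-classifier along the unconditional flow. It has an exact representation, proved in Appendix A.1.

**Proposition 3.1.** *For $u\in[t/2,t]$, let $V_u=\frac2t\big(I+(u-\frac t2)A_u(X_u)\big)g_u(X_u,Y)$. For every law of $(X_0,Y)$,*

$$g_t=\mathbb E\Big[\int_{t/2}^tV_u\,du\,\Big|\,X_t,Y\Big],\qquad \psi_t=-\frac12\,\mathbb E\Big[\int_{t/2}^tV_u\cdot dB_u\,\Big|\,X_t,Y\Big].\tag{1}$$

*Consequently, for $2\le q<\infty$ and $t\in[\delta,2T]$,*

$$\sqrt t\,\|g_t\|_q\le C\Lambda_q\sqrt{\log M+q},\qquad t\,\|\psi_t\|_q\le C\Lambda_q\sqrt{q(\log M+q)}.\tag{2}$$

The dimension disappears because the total guidance energy $\int|g_u|^2du$ is of order at most $\log M$. The stochastic integral in (1) pays only the square root of this energy. Integrating (2) in time compares two noise levels; see Appendix A.2.

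**Proposition 3.2.** *Let $2\le q<\infty$ and $\delta\le r<t\le T$. For every measurable $F$ with values in $[0,1]$,*

$$\Big|\big(\mathbb EF(\Phi_{t\to r}X_t,Y)\big)^{1/q}-\big(\mathbb EF(X_r,Y)\big)^{1/q}\Big|\le C\Lambda_q\sqrt{1+\frac{\log M}q}\;\log\frac tr.$$

### 3.3 A Dimension-free Number of Classifiers

Put $t_i=Te^{-iL/k}$. Algorithm 1 uses no guidance between these levels. It consults each classifier only at the level on which that classifier was trained.

> **Algorithm 1** Sampling with classifiers $\hat h_1,\dots,\hat h_k$ at levels $t_1,\dots,t_k$
>
> **Input:** label $y$, relative step $\tau\in(0,1]$, number of steps $n$.
>
> Draw $x\sim p_T$. For $i=1,\dots,k$:
>
> 1. Set $x\leftarrow\Phi_{t_{i-1}\to t_i}(x)$.
> 2. Repeat $n$ times:
>    - Add $\mathcal N(0,\tau t_iI)$ noise to $x$, and run the unguided reverse SDE back to level $t_i$ to obtain $x'$.
>    - Set $x\leftarrow x'$ with probability $\frac12\min\{1,\hat h_i(x',y)/\hat h_i(x,y)\}$, where $0/0=1$.
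>
> **Return** $x$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Suppose that $\Lambda_{\log N}\le\Lambda$, that $N\ge C(k+\Lambda\log M)$, and that*

$$k\ge C\Lambda L\sqrt{1+\frac{\log M}{\log N}}.$$

*Suppose each classifier has excess cross-entropy at most $N^{-52}$. Then Algorithm 1, with $\tau=N^{-13}$ and $n=\lceil N^{22}\rceil$, makes at most $N^{23}$ classifier evaluations and satisfies*

$$\mathsf{TV}(\hat\nu,\nu_\delta)\le\varepsilon_T+1/N.$$

We have not optimized the exponents. Note that when $\Lambda_\infty$ is bounded, a larger $N$ gives a smaller error without any additional classifiers.

The proof, in Appendix A.3, uses no spectral gap. After $n$ steps of the corrector, any bounded test function has small Dirichlet energy. It is then nearly determined by the clean pair $(X_0,Y)$, so its rounded value can be appended to the label. Proposition 3.2 for the enlarged label shows that the flow preserves its expectation.

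### 3.4 Optimality

A *query* specifies one of the $k$ levels and a point $x$. It returns $\hat h(x,\cdot)$ and $\hat g(x,\cdot)$ for all labels. Algorithms may be adaptive and randomized, know the law of $X_0$, and have unlimited computing power.

**Theorem 3.4.** *There are absolute constants $c,C$ with the following property. Let $\Lambda\ge2$, $L\ge C$, $N\ge C(k+\Lambda\log M)$ and $\log M\ge C\log N$. Fix any $k$ levels in $[\delta,T]$. Suppose that either*

$$\text{(a)}\quad k\le cL\sqrt{\frac{\log M}{\log N}},\qquad\text{or}\qquad\text{(b)}\quad k\le\frac{c\,\Lambda L}{\log^2N}\sqrt{\frac{\log M}{\log N}}.$$

*Then there is a data law with $\Lambda_{\log N}\le\Lambda$, Gaussian in case (a), for which the following holds. For every algorithm making at most $N$ queries, there are a labeling and estimates $\hat h,\hat g$ such that $\varepsilon_T$, all excess cross-entropies and all guidance errors are at most $1/N$, but*

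$$\mathsf{TV}(\hat\nu,\nu_\delta)\ge1-1/N.$$

The proof is in Appendix B. Applying the theorem with $N^{52}$ in place of $N$ shows that Theorem 3.3 is optimal as claimed.

To read the two results as a trade-off, call the larger of the number of evaluations and the required inverse classifier error the *cost*. For a fixed bound $\Lambda\ge2$ on $\Lambda_\infty$ and for $k\ge C\Lambda L$, the optimal worst-case cost of error $\varepsilon_T+\varepsilon$ is

$$M^{\Theta(L^2/k^2)},$$

up to factors polynomial in $k$, $\log M$ and $1/\varepsilon$.

### 3.5 One Evaluation per Classifier

Theorem 3.3 is most informative for large label spaces, such as captions or attribute vectors. A much simpler sampler is useful for small $M$ as well.

Start from $p_T$. At each level $t_i$, for $0\le i<k$, evaluate a guidance estimate $\hat g_i$ once at the current point. Run the reverse SDE down to $t_{i+1}$ with this *fixed vector* added to the unconditional score.

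**Theorem 3.5.** *If $\Lambda_\infty\le\Lambda$, $k\ge\Lambda L$, and each $\hat g_i$ has guidance error at most $\eta$, then this sampler satisfies*

$$\mathrm{KL}(\nu_\delta\|\hat\nu)\le I(X_T;Y)+L\eta+\frac{C\Lambda L}{k}\,I(X_0;Y).$$

Omitting guidance altogether gives KL error $I(X_\delta;Y)\le I(X_0;Y)\le\log M$. So, apart from initialization and estimation, $k$ evaluations lose only a fraction $\mathcal O(\Lambda L/k)$ of the label information, in every dimension. The proof is in Appendix A.4.

## 4 Conclusion

Given an unconditional model, the number of time-independent classifiers needed for a large label space is $\Lambda L\sqrt{\log M}$, up to logarithms of the budget. The shape of the classes plays no role, and the dimension matters only through $\Lambda$ and $L$.

The results have three limitations. The upper bounds treat the unconditional model as exact. The polynomial in Theorem 3.3 is too large for practical use. The lower bound concerns classifiers with inverse-polynomial error, rather than exact ones.

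## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under review, n.d.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

J.-M. Bismut. *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.

E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 19, 1991.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM Journal on Mathematics of Data Science*, 2025.

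P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

A.-D. Dinh, D. Liu, and C. Xu. Compress guidance in conditional diffusion sampling. arXiv preprint, 2024.

C. Domingo-Enrich, M. Drozdzal, B. Karrer, and R. T. Q. Chen. Adjoint matching. *ICLR*, 2025.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

U. Haussmann and É. Pardoux. Time reversal of diffusions. *Annals of Probability*, 14, 1986.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 2023.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 123, 1995.

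S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Proofs of the Upper Bounds

The joint density $\rho_t=p_th_t$ and the marginal $p_t$ are smooth positive solutions of the heat equation for $t>0$. Tweedie's formulas give

$$s_t=-\tfrac1t\mathbb E[B_t\mid X_t],\qquad s_t+g_t=-\tfrac1t\mathbb E[B_t\mid X_t,Y],\qquad I+tA_t=\tfrac1t\mathrm{Cov}(B_t\mid X_t).$$

Hence all moments of $s_t$, $g_t$ and $A_t$ are finite, locally uniformly in $t>0$.

Since $\mathbb E[e^{|B_t|^2/2t}\mid X_t=x]=(2\pi t)^{-d/2}/p_t(x)$, Jensen's inequality gives

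$$t|s_t(x)|^2\le-2\log\big((2\pi t)^{d/2}p_t(x)\big).$$

The right side grows at most quadratically in $x$, so $s_t$ grows at most linearly. Therefore $\Phi_{t\to r}$ is a global diffeomorphism. By Liouville's formula it maps $p_t$ to $p_r$.

### A.1 Proof of Proposition 3.1

Subtracting the equations for $\log\rho_t$ and $\log p_t$ gives

$$\partial_t\log h_t=\tfrac12\operatorname{div}g_t+s_t\cdot g_t+\tfrac12|g_t|^2.\tag{3}$$

**Lemma A.1.** *Let $0<r<t$ and $\mathcal E=\int_r^t|g_u|^2du$. Then*

$$\log h_r(X_r,Y)-\log h_t(X_t,Y)=\mathcal M+\mathcal E/2,\tag{4}$$

*where $\mathcal M$ is the terminal value of a continuous martingale started at zero, with quadratic variation $\mathcal E$. Moreover, $\mathbb E\mathcal E\le2I(X_0;Y)$, and $\|\mathcal E\|_q\le C(\log M+q)$ for $q\ge1$.*

*Proof.* Given $Y$, the time reversal of $X$ has drift $s+g$ and unit diffusion coefficient (Haussmann & Pardoux, 1986). Itô's formula and (3) give (4). Taking expectations gives $\mathbb E\mathcal E=2I(X_r;Y)-2I(X_t;Y)$.

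Next, $\mathbb Ee^{-\mathcal M/2-\mathcal E/8}\le1$, while $h_r\le1$ and $\mathbb E[1/h_t]\le M$. By Cauchy–Schwarz and (4),

$$\mathbb Ee^{\mathcal E/16}\le\big(\mathbb Ee^{\mathcal M/2+\mathcal E/4}\big)^{1/2}\le\big(\mathbb Eh_t^{-1/2}\big)^{1/2}\le M^{1/4}.$$

Thus $\mathbb P(\mathcal E>4\log M+16z)\le e^{-z}$, which gives the moment bound. □

*Proof of Proposition 3.1.* Fix a label $y$. Let $J=\rho g=\nabla\rho-\rho s$ and $\Box=\partial_t-\frac12\Delta$. We have $\Box\rho=0$ and $\Box s=As$. Hence $\Box(\rho s)=\rho As-A\nabla\rho$, that is,

$$\Box J=AJ.$$

For a smooth compactly supported vector field $F$, put $F_v(x)=\mathbb EF(x+B_{t-v})$. Test this equation on $[u,t]$ against $\chi(x/R)F_v(x)$, where $\chi$ is a smooth cutoff, and let $R\to\infty$. The cutoff terms vanish because $J$ and $AJ$ are integrable in space and time. We obtain

$$\int F\cdot J_t=\int F_u\cdot J_u+\int_u^t\!\!\int F_v\cdot A_vJ_v\,dx\,dv.$$

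Equivalently,

$$g_t=\mathbb E\Big[g_u+\int_u^tA_vg_v\,dv\,\Big|\,X_t,Y\Big].\tag{5}$$

Averaging over $u\in[t/2,t]$ proves the first identity in (1).

By (3), $\rho\psi=\frac12\operatorname{div}J$. So for smooth compactly supported $f(x,y)$,

$$\mathbb E[f\psi_t]=-\tfrac12\mathbb E[\nabla f\cdot g_t]=-\tfrac12\mathbb E\Big[\nabla f(X_t,Y)\cdot\int_{t/2}^tV_u\,du\Big]=-\tfrac12\mathbb E\Big[f(X_t,Y)\int_{t/2}^tV_u\cdot dB_u\Big].$$

The last step is Itô's isometry. Indeed, in the filtration $\mathcal F_u=\sigma(X_0,Y,B_v:v\le u)$, the process $V$ is adapted, and the martingale representation of $f(X_t,Y)$ has integrand $\mathbb E[\nabla f(X_t,Y)\mid\mathcal F_u]$. This proves (1).

Finally, $|V_u|\le\frac2t(1+u\|A_u\|_{\mathsf{op}})|g_u|$. Hölder's inequality and Lemma A.1 give

$$\Big\|\Big(\int_{t/2}^t|V_u|^2du\Big)^{1/2}\Big\|_q\le\frac2t\Lambda_q\|\mathcal E\|_q^{1/2}\le\frac Ct\Lambda_q\sqrt{\log M+q}.$$

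The bound on $g_t$ follows from Cauchy–Schwarz in time. The bound on $\psi_t$ follows from the inequality $\|Z\|_q\le2\sqrt q\,\|\langle Z\rangle^{1/2}\|_q$ for continuous martingales started at zero and $q\ge2$ (Carlen & Krée, 1991). □

### A.2 Proof of Proposition 3.2

*Proof.* Let $\pi$ be the product of $p_r$ and counting measure on labels. The law of $(\Phi_{u\to r}X_u,Y)$ has density $a_u(x,y)=h_u(\Phi_{r\to u}x,y)$ with respect to $\pi$. By the chain rule,

$$\partial_ua_u^{1/q}=q^{-1}a_u^{1/q}\,\psi_u(\Phi_{r\to u}x,y).$$

The $L^q(\pi)$ norm of the right side is $\|\psi_u\|_q/q$. The quantity to be bounded is therefore

$$\Big|\|(Fa_t)^{1/q}\|_{L^q(\pi)}-\|(Fa_r)^{1/q}\|_{L^q(\pi)}\Big|\le\|a_t^{1/q}-a_r^{1/q}\|_{L^q(\pi)}\le\int_r^t\frac{\|\psi_u\|_q}q\,du.$$

Now apply (2). □

### A.3 Proof of Theorem 3.3

Put $q=\log N$, which we may assume is at least $4$. Fix a stage, with $t=t_{i-1}$ and $r=t_i$.

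The proposal kernel $\mathsf K$ is reversible for $p_r$. Let $\mathsf P$ be the corrector kernel on pairs $(x,y)$ that uses the true classifier $h=h_r$. It is reversible for $\nu_r$. It is also lazy, so its spectrum lies in $[0,1]$. Its Dirichlet form is

$$\mathcal D(f)=\frac14\sum_y\iint p_r(x)\,\mathsf K(x,dx')\min\{h(x,y),h(x',y)\}\,\big(f(x,y)-f(x',y)\big)^2dx.$$

**Lemma A.2.** *For every measurable $f$ with values in $[0,1]$,*

$$\mathbb E\operatorname{Var}\big(f(X_r,Y)\mid X_0,Y\big)\le C\big(\mathcal D(f)/\tau+\tau N^4\big).$$

*Proof.* Let $r'=(1+\tau)r$ and $Z=X_{r'}$. Let $X'$ be a conditionally independent copy of $X_r$ given $(Z,Y)$. The density of $(X_r,Z,X',Y)$ is that of an unconditional noise-and-denoise step from $p_r$, multiplied by

$$h(x,y)h(x',y)/h_{r'}(z,y).$$

Let $G$ be the event that both $h(X_r,Y)$ and $h(X',Y)$ are at most $e\,h_{r'}(Z,Y)$. On $G$, the multiplier is at most $e\min\{h(x,y),h(x',y)\}$. Hence

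$$2\,\mathbb E\operatorname{Var}(f\mid Z,Y)=\mathbb E\big(f(X_r,Y)-f(X',Y)\big)^2\le4e\,\mathcal D(f)+\mathbb P(G^c).$$

By (2) and the assumption on $N$, we have $u\|g_u\|_4^2\le N^2$ on $[r,r']$. So $\mathcal E=\int_r^{r'}|g_u|^2du$ satisfies $\|\mathcal E\|_2\le\tau N^2$. Using (4) and $\mathbb E\mathcal M^4\le C\,\mathbb E\mathcal E^2$,

$$\mathbb P(G^c)\le2\mathbb P(|\mathcal M|>1/2)+2\mathbb P(\mathcal E>1)\le C\tau^2N^4.$$

Given $(X_0,Y)$, the vectors $X_r$ and $Z$ are jointly Gaussian. Their squared maximal correlation is $r/r'$, as the Hermite expansion shows. Therefore

$$\mathbb E\operatorname{Var}(f\mid Z,Y)\ge\mathbb E\operatorname{Var}(f\mid Z,X_0,Y)\ge(1-r/r')\,\mathbb E\operatorname{Var}(f\mid X_0,Y).$$

Since $1-r/r'\ge\tau/2$, the lemma follows. □

*Proof of Theorem 3.3.* Let $\mu$ be the law of $(\Phi_{t\to r}X_t,Y)$.

**Step 1: a comparison for all refined labels.** Let $Y'$ be any function of $(X_0,Y)$ with at most $N^3M$ values. The constant $\Lambda_q$ does not depend on the labeling. By the assumption on $k$, the right side of Proposition 3.2 for $Y'$ is at most $e^{-2}/2$. Since $(a+b)^q\le(2a)^q+(2b)^q$ and $2^q\le N$,

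$$\mathbb EF(\Phi_{t\to r}X_t,Y')\le N\,\mathbb EF(X_r,Y')+N^{-2}\qquad(0\le F\le1).\tag{6}$$

**Step 2: the exact corrector.** Take a test function $0\le\varphi\le1$ and put $f=\mathsf P^n\varphi$. The spectral theorem gives

$$\mathcal D(f)\le\sup_{0\le z\le1}z^{2n}(1-z)\le1/n.$$

By Lemma A.2,

$$\mathbb E\operatorname{Var}(f\mid X_0,Y)\le CN^{-9}\le N^{-8}.$$

Let $U$ be $\mathbb E[f(X_r,Y)\mid X_0,Y]$ rounded down to a multiple of $N^{-2}$. Chebyshev's inequality gives

$$\mathbb P\big(|f(X_r,Y)-U|>2N^{-2}\big)\le N^{-4}.$$

Now apply (6) with the label $Y'=(Y,U)$:

$$\mathbb P\big(|f(\Phi_{t\to r}X_t,Y)-U|>2N^{-2}\big)\le N^{-3}+N^{-2}.$$

Comparing both $\mu f$ and $\nu_rf$ with $\mathbb EU$ yields $|\mu f-\nu_rf|\le6N^{-2}$. Since $\nu_rf=\nu_r\varphi$ and $\varphi$ was arbitrary,

$$\mathsf{TV}(\mu\mathsf P^n,\nu_r)\le6N^{-2}.\tag{7}$$

**Step 3: the learned corrector.** Let $\hat{\mathsf P}$ be the kernel that uses $\hat h_i$, and let $\eta=N^{-52}$. For $a,a'>0$ and $\hat a,\hat a'\ge0$,

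$$a\big|\min(1,\hat a'/\hat a)-\min(1,a'/a)\big|\le|a-\hat a|+\big|\min(\hat a,\hat a')-\min(a,a')\big|\le2|a-\hat a|+|a'-\hat a'|.$$

Apply this to the classifier values at $x$ and $x'$, sum over $y$, and integrate against $p_r(x)\mathsf K(x,dx')$. By Pinsker's inequality, the one-step total variation distance between $\mathsf P$ and $\hat{\mathsf P}$ has $\nu_r$-average at most $3\sqrt\eta$.

Let $F(x,y)$ be the total variation distance between the two $n$-step laws started at $(x,y)$. Since $\mathsf P$ preserves $\nu_r$, telescoping gives $\nu_rF\le3n\sqrt\eta$. By (6),

$$\mathsf{TV}(\mu\hat{\mathsf P}^n,\mu\mathsf P^n)\le\mu F\le3Nn\sqrt\eta+N^{-2}\le2N^{-2}.\tag{8}$$

**Step 4: summation.** By (7) and (8), stage $i$ maps $\nu_{t_{i-1}}$ to within $8N^{-2}$ of $\nu_{t_i}$. Markov kernels contract total variation, so the final error is at most $\varepsilon_T+8k/N^2\le\varepsilon_T+1/N$. The number of evaluations is $k(n+1)\le N^{23}$. □

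### A.4 Proof of Theorem 3.5

*Proof.* We use the telescoping strategy of Benton et al. (2024) and Conforti et al. (2025), applied to the guidance alone. Girsanov's theorem bounds the KL divergence by the initial divergence plus half the expected integrated squared drift difference under the true process (see Chen et al., 2023). Thus

$$\mathrm{KL}(\nu_\delta\|\hat\nu)\le I(X_T;Y)+L\eta+\sum_{i=0}^{k-1}\int_{t_{i+1}}^{t_i}\mathbb E|g_u-g_{t_i}|^2du.\tag{9}$$

Let $\Gamma(u)=\mathbb E|g_u|^2$ and $\alpha=\Lambda L/k\le1$. Equation (5) and Grönwall's inequality give

$$\Gamma(v)\le(v/u)^{2\Lambda}\,\Gamma(u)\qquad(\delta/2\le u\le v\le T).\tag{10}$$

For $u\in[t_{i+1},t_i]$, equations (5) and (10) give

$$\mathbb E|g_u-g_{t_i}|^2=\Gamma(u)-\Gamma(t_i)+2\int_u^{t_i}\mathbb E[g_{t_i}\cdot A_vg_v]\,dv\le(1+C\alpha)\Gamma(u)-\Gamma(t_i).$$

For $i\ge1$, (10) also gives $(t_i-t_{i+1})\Gamma(t_i)\ge e^{-3\alpha}\int_{t_i}^{t_{i-1}}\Gamma$. Hence the sum in (9) is at most

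$$C\alpha\int_\delta^T\Gamma+\int_\delta^{t_{k-1}}\Gamma\le C\alpha\int_\delta^T\Gamma+\frac{CL}k\,\delta\,\Gamma(\delta).$$

One more use of (10) gives $\delta\,\Gamma(\delta)\le C\Lambda\int_{\delta/2}^\delta\Gamma$. Lemma A.1 gives $\int_{\delta/2}^T\Gamma\le2I(X_0;Y)$, which completes the proof. □

## B Proof of the Lower Bound

A *block* is a random vector $W$ together with a uniform sign $b$ that is a function of $W$. Let $W_t$ be its noisy version. The conditional entropy $S(t)$ of $b$ given $W_t$, in nats, is nondecreasing in $t$. Call $[t_-,t_+]\subset[\delta,T]$ a *window* for the block if $S(t_-)\le0.1$ and $S(t_+)\ge0.6$.

Throughout, $H=\log M$, $q=\log N$, and the hypotheses of Theorem 3.4 are in force.

### B.1 Every Window Needs Many Levels

**Lemma B.1.** *Suppose the interior of a window contains $j$ of the $k$ levels, where $j+1\le c\sqrt{H/q}$. Suppose also that any product of at most $11H$ copies of the block has $\Lambda_q\le\Lambda$. Then the conclusion of Theorem 3.4 holds for one such product.*

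*Proof.* **The instance.** Put $\gamma=1/(4(j+1))$. There is $\sigma\in[0.1+\gamma,0.6-\gamma]$ such that $|S(t)-\sigma|\ge\gamma$ at all $k$ levels. Call $t$ *clear* if $S(t)\le\sigma-\gamma$, and *blurred* if $S(t)\ge\sigma+\gamma$. In particular, $\delta$ is clear and $T$ is blurred.

Let $X_0$ consist of $n=\lceil H/\sigma\rceil$ independent blocks, with sign vector $\mathbf b$. Choose a map $\ell:\{\pm1\}^n\to\{1,\dots,M\}$ uniformly at random and set $Y=\ell(\mathbf b)$. Expectations below include $\ell$.

For a word $v\in\{\pm1\}^n$, write

$$w_v(x)=\mathbb P(\mathbf b=v\mid X_t=x),\qquad G_v=\nabla\log w_v,\qquad w=w_{\mathbf b}(X_t).$$

Then $h_t(x,y)=\sum_vw_v(x)\mathbf 1\{\ell(v)=y\}$ and $g_t=\mathbb E[G_{\mathbf b}\mid X_t,Y,\ell]$. Proposition 3.1, applied to the label $\mathbf b$, gives

$$\sqrt t\,\|G_{\mathbf b}\|_4\le D:=C\Lambda\sqrt H.$$

The variable $-\log w$ is a sum of $n$ independent nonnegative terms. Each has mean $S(t)$, and its exponential has mean at most $2$. Put $R=e^{\gamma H/4}$. Bernstein's inequality gives

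$$\mathbb P(w<R/M)\le\beta\ \text{ if $t$ is clear},\qquad\mathbb P\big(w>1/(RM)\big)\le\beta\ \text{ if $t$ is blurred},\tag{11}$$

where $\beta=2e^{-c_0\gamma^2H}$ for an absolute $c_0\le1/4$. In particular $1/R\le\beta$.

Given $(\mathbf b,X_t,Y)$, the labels of the other words are independent and uniform. Hence

$$\mathbb E[h_t\mid\mathbf b,X_t,Y]\le w+1/M.\tag{12}$$

**Blurred levels.** Take $\hat h=1/M$ and $\hat g=0$. By (11), (12) and Jensen's inequality, the expected excess cross-entropy is at most $\mathbb E\log(1+Mw)\le CH\beta$.

For any scalar or vector functions $\xi_v$ that do not depend on $\ell$,

$$\mathbb E\sum_y\int p_t\,\Big|\sum_v\big(\mathbf 1\{\ell(v)=y\}-\tfrac1M\big)w_v\xi_v\Big|\,dx\le\big(R^{-1/2}+2\sqrt\beta\big)\|\xi_{\mathbf b}\|_2.\tag{13}$$

To see this, split the words according to their weight. For each $x$ and $y$, those with $w_v\le1/(RM)$ contribute a centered sum with variance at most $(RM^2)^{-1}\sum_vw_v|\xi_v|^2$. The remaining words contribute at most $2\,\mathbb E[|\xi_{\mathbf b}|;\,w>1/(RM)]$ in total, which (11) and Cauchy–Schwarz bound.

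Take $\xi_v=G_v$ and use $\sum_v\nabla w_v=0$. This gives $\sqrt t\,\mathbb E|g_t|\le3D\sqrt\beta$. Interpolating with the fourth moment gives $t\,\mathbb E|g_t|^2\le3D^2\beta^{1/3}$.

Taking $\xi_v=1$ and $t=T$ instead gives

$$\mathbb E\,\varepsilon_T\le3\sqrt\beta,\qquad\mathbb E\,\mathsf{TV}\big(\mathrm{Law}(Y\mid\ell),\mathrm{Unif}\big)\le2\sqrt\beta.\tag{14}$$

**Clear levels.** Define the list $\mathcal L_t(x)=\{v:w_v(x)\ge R/M\}$. It has at most $M/R$ members and does not depend on $\ell$. Take

$$\hat h(x,y)=\sum_{v\in\mathcal L_t(x)}w_v(x)\mathbf 1\{\ell(v)=y\}+\frac1M\sum_{v\notin\mathcal L_t(x)}w_v(x).$$

Then $\hat h(X_t,Y)\ge w$ if $\mathbf b$ is listed, and $\hat h(X_t,Y)\ge w/M$ otherwise. By (11), (12) and $\|\log w\|_2\le CH$, the expected excess cross-entropy is at most

$$\mathbb E\log\big(1+1/(Mw)\big)+H\beta\le CH\sqrt\beta.$$

Set $\hat g(x,y)=G_v(x)$ if $v$ is the only listed word with label $y$ and $\sqrt t\,|G_v(x)|\le D\beta^{-1/4}$. Otherwise set $\hat g(x,y)=0$. Then $\hat g(X_t,Y)=G_{\mathbf b}(X_t)$ outside an event of probability at most $3\beta$. Jensen's inequality and Cauchy–Schwarz give

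$$t\,\mathbb E|\hat g-g_t|^2\le t\,\mathbb E|\hat g-G_{\mathbf b}|^2\le CD^2\sqrt\beta.$$

**Failure of the algorithm.** Let $E_\ell$ be the set of pairs $(x,y)$ for which $\mathcal L_\delta(x)$ contains a word labeled $y$. By (11), $\nu_\delta(E_\ell)\ge1-\beta$.

First run the algorithm on a uniform label $y$ independent of $\ell$. An answer at a blurred level does not depend on $\ell$. An answer at a clear level depends only on the labels in one list. Treat the output as a last query at level $\delta$, and reveal labels only when they are needed.

At most $(N+1)M/R$ labels are revealed. Each new one equals $y$ with conditional probability $1/M$. So the output lies in $E_\ell$ with probability at most $(N+1)/R$. Passing to the true label law by (14), we get

$$\mathbb E\big[1-\mathsf{TV}(\hat\nu,\nu_\delta)\big]\le(N+2)\beta+2\sqrt\beta.$$

Now add $1-\mathsf{TV}(\hat\nu,\nu_\delta)$, $\varepsilon_T$, and all $2k$ estimation errors. These terms are nonnegative, and their sum has expectation at most $CN^4\beta^{1/3}$. This is at most $1/N$ when the constant $c$ in the lemma is small enough. Some labeling $\ell$ therefore makes every term at most $1/N$. □

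### B.2 Gaussian Data: Proof of Theorem 3.4(a)

*Proof.* Let $W\sim\mathcal N(0,T)$ and $b=\operatorname{sign}\sin(W/a)$, where $0<a\le\sqrt T$. Products of this block have $\Lambda_\infty\le2$.

The density of $W/a$ modulo $\pi$ is bounded by an absolute constant. So $\operatorname{sign}\sin(W_t/a)$ differs from $b$ with probability at most $C\sqrt t/a$. Fano's inequality gives $S(t)\le0.1$ for $t\le ca^2$.

For $t\le T$, the law of $W$ given $W_t$ is Gaussian with variance at least $t/2$. A shift by $\pi a$ flips $b$ and changes this law by at most $Ca/\sqrt t$ in total variation. Hence $|\mathbb E[b\mid W_t]|\le Ca/\sqrt t$, and $S(t)\ge0.6$ for $Ca^2\le t\le T$.

Thus every subinterval of $[\delta,T]$ with a sufficiently large constant logarithmic length is a window for some $a$. There are at least $cL$ such intervals with disjoint interiors. One of these interiors contains at most $Ck/L$ levels. By (a) and $H\ge Cq$, Lemma B.1 applies to it. □

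### B.3 Narrow Windows: Proof of Theorem 3.4(b)

We first record a maximal inequality. Let $I_1,\dots,I_p$ be sets of at most $m$ coordinates, and let $\mathcal G_u=\sigma(X_v:v\ge u)$. For $u\le t$, the Markov property gives

$$\operatorname{tr}\mathrm{Cov}(X_0^{I_j}\mid X_u)\le\mathbb E\big[\max_i|B_t^{I_i}|^2\,\big|\,\mathcal G_u\big].$$

Doob's inequality and chi-square tail bounds then yield

$$\Big\|\sup_{t/2\le u\le t}\max_j\tfrac1u\operatorname{tr}\mathrm{Cov}(X_0^{I_j}\mid X_u)\Big\|_{2q}\le C(m+q+\log p).\tag{15}$$

Let $\theta$ be the posterior mean of a uniform sign observed in Gaussian noise at signal-to-noise ratio $z$. Put $\omega(z)=\mathbb E\theta^2$. As $z$ increases, $\theta$ is a martingale with diffusion coefficient $1-\theta^2$. Also $\mathbb E\sqrt{1-\theta^2}=e^{-z/2}$, this being the Hellinger affinity of the two observation laws. Consequently

$$0<\omega'(z)=\mathbb E(1-\theta^2)^2\le1-\omega(z)\le e^{-z/2},\qquad\frac{z\omega'(z)}{\omega(z)}\le2,\qquad\frac z{\omega(z)}\le2+z.\tag{16}$$

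**The block.** Fix $a>0$ and an integer $m\ge2$, and put $K=\lceil\omega(1)^{-m}\rceil$. Given a uniform sign $b$, draw $K$ independent rows $(\epsilon_{j1},\dots,\epsilon_{jm})$, each uniform among the sign vectors with product $b$. Let $W=\sqrt a\,(\epsilon_{jl})$.

**Lemma B.2.** *For $m$ larger than an absolute constant, $S(ae^{-C/m})\le0.1$ and $S(ae^{C/m})\ge0.6$. If $m\le N$ and $n\le11N$, the product of $n$ blocks has $\Lambda_q\le Cmq^2$.*

*Proof.* **The window.** At level $u$, put $z=a/u$ and $\lambda=K\omega(z)^m$. Let

$$\theta_{jl}=\tanh(\sqrt a\,W_{u,jl}/u),\qquad\Theta_j=\prod_l\theta_{jl},\qquad\bar b_u=\mathbb E[b\mid W_u].$$

Given $b$, the likelihood of noisy row $j$ relative to independent signs is $1+b\Theta_j$. One row therefore carries at most $\mathbb E\Theta_j^2=\omega(z)^m$ nats about $b$. The rows are conditionally independent, so $S(u)\ge\log2-\lambda$.

The Hellinger affinity factors over rows, which gives

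$$S(u)\le\mathbb E\sqrt{1-\bar b_u^2}=\Big(\mathbb E\sqrt{1-\Theta_1^2}\Big)^K\le\zeta:=\big(1-\omega(z)^m\big)^{K/2}\le e^{-\lambda/2}.$$

At $z=1$ we have $1\le\lambda\le2$. On $[1/2,2]$ we have $d\log\lambda/d\log z\ge cm$. This proves the first assertion.

**The Jacobian.** The posterior covariance of $X_0$ is block diagonal. Within a block, apply the law of total covariance with respect to $b$.

The averaged conditional covariance is block diagonal over rows. By (15), its contribution to $\Lambda_q$ is at most $C(m+q+\log(nK))\le C(m+q)$.

The remaining part has rank one. Put $P_{jl}=\prod_{l'\ne l}\theta_{jl'}$. Then

$$\mathbb E[\epsilon_{jl}\mid W_u,b]=\frac{\theta_{jl}+bP_{jl}}{1+b\Theta_j}.$$

Half the difference between the values at $b=\pm1$ is $P_{jl}(1-\theta_{jl}^2)/(1-\Theta_j^2)$, which is at most $|P_{jl}|$ in absolute value. After division by $u$, the rank-one part therefore has norm at most

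$$\Xi_u=\frac au\,(1-\bar b_u^2)\sum_{l=1}^m\sum_{j=1}^KP_{jl}^2.$$

Consider an interval $[e^{-1/m}u_0,u_0]$, and now evaluate $z,\lambda,\zeta$ at $u_0$. As $u$ decreases, $\sqrt{1-\bar b_u^2}$ is a supermartingale with values in $[0,1]$. The maximal inequality gives $\mathbb E\sup_u(1-\bar b_u^2)\le2\zeta$. Hence

$$\big\|\sup_u(1-\bar b_u^2)\big\|_{4q}\le(2\zeta)^{1/(4q)}.$$

For fixed $l$, the signs outside column $l$ are independent and uniform. So $\sum_jP_{jl}^2$ is a submartingale in the filtration generated by those noisy coordinates. Its terminal value is a sum of independent $[0,1]$ variables, with mean at most $e^2\lambda/\omega(z)$ by (16). Doob's and Bernstein's inequalities give

$$\Big\|\sup_u\sum_jP_{jl}^2\Big\|_{4q}\le C\big(\lambda/\omega(z)+q\big).$$

By (16), $\zeta\le(me^{-z/2})^{1/2}$. Together with $\zeta\le e^{-\lambda/2}$, this gives $\zeta\le m^{1/4}e^{-\lambda/4-z/8}$. Hölder's inequality and (16) now yield

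$$\big\|\sup_u\Xi_u\big\|_{2q}\le Cm(1+z)(\lambda+q)\,e^{-(2\lambda+z)/(32q)}\le Cmq^2.$$

The interval $[t/2,t]$ is covered by $m$ such intervals. Taking the maximum over them and over the $n$ blocks costs a factor $(mn)^{1/(2q)}\le C$. □

*Proof of Theorem 3.4(b).* Let $m=\lfloor\Lambda/(Cq^2)\rfloor$, with $C$ as in Lemma B.2. If $m$ is too small for that lemma, then $\Lambda\le C'q^2$. In this case (b), with a sufficiently small constant, implies (a).

Otherwise, by choosing $a$, every subinterval of $[\delta,T]$ of logarithmic length $2C/m$ is a window for a block whose products have $\Lambda_q\le\Lambda$. There are at least $cmL$ such intervals with disjoint interiors. One of these interiors contains at most $C'kq^2/(\Lambda L)$ levels. By (b) and $H\ge Cq$, Lemma B.1 applies to it. □
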